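\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \hspace*{\fill}\rule{0.5em}{0.5em}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\RH}{\mathcal{RH}_2}

\begin{document}
\title{Mean Square Stabilization of Stochastic Linear Networked Systems by LTI Output Feedback is $\ER$-Complete and Hard to Approximate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This technical note studies the mean square stabilization of a continuous-time linear plant whose input and output channels carry independent multiplicative white noises. The controller is linear, time-invariant (LTI) and strictly proper, with no restriction on its order or structure. Although a given controller can be tested in polynomial time, we prove that deciding whether a stabilizing one exists is complete for the existential theory of the reals. This holds even if only the input channels are noisy. We also prove that, for every $\varepsilon>0$, the largest tolerable variance is NP-hard to approximate within a factor $2^{L^{1-\varepsilon}}$, where $L$ is the bit length of the plant data. With equal noise on all input and output channels, this is already true for plants $M/(s-p)$, which have one unstable pole location and no finite zeros. The reason is a fundamental limitation: for these plants, the largest tolerable variance equals $p^{-1}\kappa^{-2/3}$ up to a factor linear in the number of channels, where $\kappa$ is the optimally scaled condition number of $M$. The hardness of approximation extends to discrete-time mean square, constantly scaled $\mathcal H_\infty$, and robust $\ell_1$ synthesis. An example shows that a periodic controller can overcome the condition number limitation.
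\end{abstract}

\section{Introduction}
Feedback systems with multiplicative noise have been studied since the 1960s, first as models of random parameters and later as models of unreliable communication channels. Two questions organize the subject. The analysis question asks whether a given loop is mean square stable. The synthesis question asks whether some controller makes it so, and how much noise the best controller tolerates. This note concerns synthesis by output feedback.

For state feedback, Riccati-type conditions appear in \cite{Wonham,Willems}, and the problem reduces to a linear matrix inequality (LMI) \cite{Boyd}. For output feedback, estimation and control no longer separate. In \cite{Bernstein,DeKoning}, the optimal linear compensator is described by coupled Riccati equations. Iterative methods for these equations are given in \cite{DeKoning,Gravell}, without a polynomial bound on the running time.

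In networked control, Elia \cite{Elia} used the mean square small gain theorem \cite{LuSkelton} to write discrete-time synthesis as a joint minimization over the controller and a diagonal scaling. Pushpak, Diwadkar and Vaidya \cite{PDV} developed the continuous-time theory with noise in both the input and the output channels. Their paper is our starting point, and it leaves two matters open. First, the synthesis problem is nonconvex and is treated by D-K iteration, with no guarantee of global optimality. Second, the largest tolerable variance is expressed through open-loop data only for single-input state feedback, while simulations relate it to poles and zeros in other cases. With noise on one side of the plant, exact output feedback conditions are known for single-loop plants, minimum phase plants, and plants whose unstable zeros are each attached to one channel \cite{Qi17,Qi21,Su}. The general case is described in \cite{Su} as very hard.

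Nonconvexity of one formulation does not show that a problem is intractable. The published hardness results closest to ours have other sources. In \cite{Braatz}, the analysis test is itself NP-hard. General bilinear matrix inequalities are treated in \cite{Toker}. The controller is restricted in \cite{BT} and in the recent proofs that static output feedback stabilization is NP-hard \cite{Lofberg,Ahmadi}. Here the analysis test is exact and easy, and the controller is centralized and of free order.

This note makes three contributions. All three concern finite-dimensional, strictly proper LTI controllers, and the number of channels is part of the data.
\begin{enumerate}
\item We determine the complexity of the synthesis problem of \cite{PDV}. It is $\ER$-complete, that is, polynomially equivalent to deciding arbitrary systems of real polynomial inequalities. Hardness holds with noiseless outputs and equal input variances (Theorem \ref{thm_ER}).
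\item We show that it is NP-hard to approximate the largest tolerable variance within $2^{L^{1-\varepsilon}}$, where $L$ is the input length. This holds for nonminimum phase plants with input noise only, and for the plants $M/(s-1)$ with noise on both sides (Theorem \ref{thm_approx}). Corollary \ref{cor_dt} gives a discrete-time version, which also covers two deterministic robust synthesis problems.
\item For $M/(s-p)$ with $p>0$ and equal noise on all $m$ channels, we determine the largest tolerable variance within a factor $12m$ (Theorem \ref{thm_law}). It decays as the $2/3$ power of a scaled condition number, so the locations of the poles and zeros do not determine it.
\end{enumerate}
That ill-conditioned plants are sensitive to uncertainty is a classical theme of deterministic robust control \cite{SMD}. Theorem \ref{thm_law} gives it a quantitative form for mean square stabilization.

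\section{Preliminaries and Definitions}
This section collects notation and the facts from function theory and complexity theory that are used later.

\begin{notation}
A real rational matrix is \emph{stable} if it is proper and has no poles in $\operatorname{Re}s\ge0$. The stable and strictly proper ones form $\RH$, with $\mathcal H_2$ norm $\|\cdot\|_2$. For constant matrices, $\|\cdot\|$ is the spectral norm and $\rho$ is the spectral radius. For $G\in\RH$, $\tilde G$ is the matrix with entries $\|G_{ij}\|_2^2$. The indicator vector of a set $S$ is $\mathbf 1_S$. The parallel sum of $a,b>0$ is $a:b=ab/(a+b)$.
\end{notation}

A nonnegative matrix $W$ satisfies $\rho(W)<\gamma$ if and only if $Wx<\gamma x$ entrywise for some positive vector $x$. For $G\in\RH$ and real $s>0$, the Cauchy--Schwarz inequality applied to the impulse response gives
\begin{equation}\label{eq_eval}
\|G(s)\|\le \|G\|_2/\sqrt{2s},\qquad \|G'(1)\|\le\|G\|_2/2 .
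\end{equation}
For $p>0$, every scalar $f\in\RH$ has the orthogonal decomposition
\begin{equation}\label{eq_dec}
f=\frac{2p\,f(p)}{s+p}+\frac{s-p}{s+p}\,g,\qquad g\in\RH,\qquad \|f\|_2^2=2p\,f(p)^2+\|g\|_2^2 .
\end{equation}
In particular, the minimum of $\|f\|_2^2$ subject to $f(p)=c$ is $2pc^2$.

\begin{definition}[Mean Square Exponential Stability]
A linear It\^o equation with state $x(t)$ is mean square exponentially stable (MSES) if there are $\beta_1,\beta_2>0$ with $E\|x(t)\|^2\le\beta_1e^{-\beta_2t}\|x(0)\|^2$ for all $x(0)$ and $t\ge0$.
\end{definition}

\begin{definition}[The Class $\ER$]
The class $\ER$ consists of the decision problems that reduce in polynomial time to deciding whether a system of polynomial equations and inequalities with integer coefficients has a real solution.
\end{definition}

It is known that $\mathrm{NP}\subseteq\ER\subseteq\mathrm{PSPACE}$. All data below are rational and written in binary, with total length $L$. To approximate $v>0$ within a factor $r$ means to return a number in $[v/r,rv]$. We use two published results.
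\begin{enumerate}
\item[(F1)] It is $\ER$-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$, $xy=1$ has a solution with all variables in $[1/2,2]$ \cite{AAM}.
\item[(F2)] The minimum of an integer quartic polynomial on the unit sphere is either zero or at least $2^{-2^N}$ in absolute value. Here $N$ is an explicit polynomial in the number of variables and the bit length of the coefficients. This is a special case of \cite[Theorem 1]{JPT}.
\end{enumerate}
The next lemma converts (F1) into one strict inequality. The repeated squaring device in its proof is known; see \cite{SS}.

\begin{lemma}\label{lem_quartic}
It is $\ER$-hard to decide whether an integer quartic form $F$ satisfies $F(y)>0$ for some vector $y$ with positive entries.
\end{lemma}
\begin{proof}
Take an instance of (F1) and homogenize its equations to degree two with a variable $z_0$. For each original variable $x$, add the equation $(2x-z_0)(2z_0-x)=s_x^2$, where $s_x$ is new. If $z_0=0$, the added equations force all variables to vanish. We thus obtain quadratic forms $\phi_k(z)$ that have a common zero on the unit sphere exactly when the instance is solvable. Take $N$ from (F2) for $\sum_k\phi_k^2$, and put
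\[
f=\frac{v_N^2}{16}-v_N^4-\sum_k\phi_k(z)^2-(\|z\|^2-1)^2-\Big(v_0-\frac18\Big)^2-\sum_{i=0}^{N-1}(v_{i+1}-v_i^2)^2 .
\]
If the instance is solvable, then $f>0$ at a common zero $z$ on the sphere and $v_i=8^{-2^i}$.

Conversely, let $f>0$ and $\delta=|v_N|/4$. Then $\delta<1/16$, and the subtracted terms sum to less than $\delta^2$. Put $a_i=\frac12 4^{-2^i}$, so that $a_0=1/8$ and $a_{i+1}=2a_i^2$. By induction $|v_i|\le a_i+2\delta$, because
\[
(a_i+2\delta)^2+\delta\le2a_i^2+8\delta^2+\delta\le a_{i+1}+2\delta .
\]
At $i=N$ this gives $\delta\le a_N/2$. Since $\|z\|^2>15/16$, we get $\sum_k\phi_k(z/\|z\|)^2<2\delta^2<2^{-2^N}$. By (F2), the instance is solvable.

Finally, $f$ takes a positive value if and only if its quartic homogenization does, by continuity. Clear the denominators and replace each variable by a difference of two positive variables.
\end{proof}

\section{Stochastic Uncertainty Modeling}
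We use the model of \cite{PDV}, with the channel means absorbed into the plant. The plant and the controller are
\[
\dot x_p=A_px_p+B_pu_p,\quad y_p=C_px_p,\qquad\qquad \dot x_k=A_kx_k+B_ky_k,\quad u_k=C_kx_k .
\]
The plant has $n$ states, $d$ inputs and $q$ outputs, and is stabilizable and detectable. The controller has any finite order. Their transfer matrices are $P$ and $K$. The $m=q+d$ channels act by
\[
\begin{bmatrix}y_k\\u_p\end{bmatrix}=z+w,\qquad z=\begin{bmatrix}y_p\\u_k\end{bmatrix},\qquad w_\ell=\sigma_\ell\frac{d\Delta_\ell}{dt}z_\ell ,
\]
where $\Delta_1,\dots,\Delta_m$ are independent standard Wiener processes and $\sigma_\ell\ge0$. The equations are read in the It\^o sense. The nominal system $G$ from $w$ to $z$ has the realization
\[
A=\begin{bmatrix}A_p&B_pC_k\\B_kC_p&A_k\end{bmatrix},\qquad B=\begin{bmatrix}0&B_p\\B_k&0\end{bmatrix},\qquad C=\diag(C_p,C_k).
\]
With $Y=K(I-PK)^{-1}$ and $T=YP$, its transfer matrix is
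\begin{equation}\label{eq_G}
G=\begin{bmatrix}PY&P(I+T)\\Y&T\end{bmatrix}.
\end{equation}
We call $K$ \emph{nominally stabilizing} if $A$ is Hurwitz. In that case $G\in\RH$. Conversely, if $Y$ is strictly proper and \eqref{eq_G} is stable, then a minimal realization of $K=(I+YP)^{-1}Y$ is nominally stabilizing.

The analysis question is settled by the following result of \cite[Section IV]{PDV}. Channels with $\sigma_\ell=0$ play no role in it.

\begin{lemma}[Mean Square Small Gain]\label{lem_sg}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] The closed loop is MSES.
\item[(b)] There are $Q>0$ and a positive vector $x$ such that $AQ+QA^\top+B\diag(x)B^\top<0$ and $\sigma_\ell^2C_\ell QC_\ell^\top<x_\ell$ for every row $C_\ell$ of $C$.
\item[(c)] $A$ is Hurwitz and $\rho\big(\tilde G\diag(\sigma_1^2,\dots,\sigma_m^2)\big)<1$.
\end{enumerate}
\end{lemma}

\begin{definition}[Critical Variances]
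The plant is \emph{mean square stabilizable} if some controller of the above form makes the loop MSES. With infima taken over nominally stabilizing $K$, set
\[
\sigma_*^2=\Big(\inf_K\rho(\tilde G)\Big)^{-1},\qquad \sigma_{*I}^2=\Big(\inf_K\rho(\tilde T)\Big)^{-1}.
\]
\end{definition}

By Lemma \ref{lem_sg}, if all channels have variance $\sigma^2$, the plant is mean square stabilizable exactly when $\sigma^2<\sigma_*^2$. The number $\sigma_{*I}^2$ plays the same role when the outputs are noiseless.

\section{Mean Square Stabilizability Analysis}
In this section, we eliminate the controller from the problem for two classes of plants. The first has noise on both sides, and the second has input noise only.

\subsection{Fundamental limitation with input and output uncertainty}
For a real matrix $M$ of rank $n\ge1$, let $\kappa(M)$ be the infimum, over positive diagonal $D_1$ and $D_2$, of the ratio of the first to the $n$th singular value of $D_1MD_2$. The plant $M/(s-p)$ has the minimal realization $A_p=pI_n$, $C_pB_p=M$, and it has no finite zeros.

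\begin{theorem}\label{thm_law}
Let $P(s)=M/(s-p)$ with $p>0$ and $M\ne0$. Then
\[
\frac{1}{12\,p\,\kappa(M)^{2/3}}\le\sigma_*^2\le\frac{m}{p\,\kappa(M)^{2/3}} .
\]
\end{theorem}
\begin{proof}
Replacing $s$ by $ps$ divides $M$ and all squared $\mathcal H_2$ norms by $p$, so we may take $p=1$. Let $\theta=\diag(\theta_O,\theta_I)$ be positive diagonal. Then $\theta^{-1}G\theta$ is again of the form \eqref{eq_G}, with $\theta_O^{-1}M\theta_I$ and $\theta_I^{-1}Y\theta_O$ in place of $M$ and $Y$. This operation changes neither $\rho(\tilde G)$ nor $\kappa(M)$. After a scaling has been chosen, we write $M=U\diag(\mu_1,\dots,\mu_n)V^\top$, with $\mu_1\ge\dots\ge\mu_n>0$ and $U^\top U=V^\top V=I$.

\textit{Necessity:} Let $K$ be nominally stabilizing with $\rho(\tilde G)<\gamma$. Choose $x>0$ with $\tilde Gx<\gamma x$, and scale by $\theta=\diag(\sqrt{x_\ell})$. Each row of $G$ now has squared norm below $\gamma$, so $\|G\|_2\le\lambda:=\sqrt{m\gamma}$.

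The block
\[
P(I+T)=\frac{M}{s-1}+\frac{MY(s)M}{(s-1)^2}
\]
has zero residue at $1$. Therefore
\begin{equation}\label{eq_ginv}
MZM=M,\qquad Z:=-Y'(1).
\end{equation}
It follows that $V^\top ZU=\diag(1/\mu_l)$, and \eqref{eq_eval} gives $1/\mu_n\le\lambda/2$.

Stability of the same block gives $M(I+T(1))=0$. Hence $\|T(1)\|\ge1$ and $\lambda^2\ge2$. At $s_0=2\lambda^2$, both $T$ and $P(I+T)$ have norm at most $1/2$, by \eqref{eq_eval}. So $\|P(s_0)\|\le1$, that is, $\mu_1\le2\lambda^2-1$. We conclude that $\kappa(M)\le\mu_1/\mu_n\le\lambda^3=(m\gamma)^{3/2}$. This is the upper bound on $\sigma_*^2$.

\textit{Sufficiency:} Let $\gamma>\kappa(M)^{2/3}$, and scale so that every $\mu_l$ lies in $[\gamma^{-1/2},\gamma]$. Give the $l$th singular direction the bandwidth $k_l=(\gamma\mu_l^2)^{1/3}\in[1,\gamma]$, and put
\[
t_l=-\frac{(k_l+1)^2}{(s+k_l)^2},\qquad y_l=\frac{s-1}{\mu_l}\,t_l,\qquad h_l=\frac{\mu_l(1+t_l)}{s-1}=\mu_l\frac{s+2k_l+1}{(s+k_l)^2}.
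\]
For $Y=V\diag(y_l)U^\top$, we obtain
\[
G=\begin{bmatrix}U\diag(t_l)U^\top&U\diag(h_l)V^\top\\V\diag(y_l)U^\top&V\diag(t_l)V^\top\end{bmatrix}\in\RH .
\]
The formula $\|(as+b)/(s+k)^2\|_2^2=(a^2k^2+b^2)/(4k^3)$ yields
\[
\|t_l\|_2^2\le4k_l\le4\gamma,\qquad\|y_l\|_2^2\le\frac{8k_l^3}{\mu_l^2}=8\gamma,\qquad\|h_l\|_2^2\le\frac{5\mu_l^2}{2k_l}\le\frac{5\gamma}2 .
\]
The rows of $U$ and $V$ have norm at most one. So every row sum of $\tilde G$ is at most $12\gamma$, and $\rho(\tilde G)\le12\gamma$.
\end{proof}

\begin{remark}\label{rem_oneside}
This limitation needs noise on both sides. If only the inputs or only the outputs are noisy, the choice $k_l=1$ tolerates every $\sigma^2<1/(4p)$, whatever $M$ is.
\end{remark}

\subsection{An exact condition with input uncertainty}\label{sec_family}
Split $\{1,\dots,d\}$ into two nonempty sets $\mathcal A$ and $\mathcal B$. Let $\mathcal S$ be a partition of $\mathcal A$, and $\mathcal O$ a partition of $\mathcal B$. Fix rational \emph{coupling} matrices
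\[
\Gamma_1=[\alpha_{SO}]_{S\in\mathcal S,\,O\in\mathcal O},\qquad\Gamma_2=[\beta_{ba}]_{b\in\mathcal B,\,a\in\mathcal A}.
\]
With $e_i$ denoting the unit vectors of $\mathbb R^d$, define four matrices by their columns:
\[
U_1=[\mathbf 1_S]_{S\in\mathcal S},\quad V_1=[\mathbf 1_O]_{O\in\mathcal O},\quad U_2=[e_b]_{b\in\mathcal B},\quad V_2=[e_a]_{a\in\mathcal A}.
\]
Note that $U_j^\top V_j=0$. Let $\Pi_j$ and $\Omega_j$ be the orthogonal projectors onto the ranges of $U_j$ and $V_j$. Put $E_j=-U_j(U_j^\top U_j)^{-1}\Gamma_j(V_j^\top V_j)^{-1}V_j^\top$, $c_1(s)=2-s$ and $c_2(s)=1$. Define
\begin{align*}
\Phi_j(s)&=\frac{\Pi_j}{s-j}+(I-\Pi_j-\Omega_j)+(s-j)\Omega_j+c_j(s)E_j .
\intertext{Since $E_j=\Pi_jE_j\Omega_j$, direct multiplication shows that}
\Phi_j(s)^{-1}&=(s-j)\Pi_j+(I-\Pi_j-\Omega_j)+\frac{\Omega_j}{s-j}-c_j(s)E_j .
\end{align*}
Our plant is
\begin{equation}\label{eq_plant}
P(s)=(s+1)^{-3}\,\Phi_2(s)\Phi_1(s).
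\end{equation}
It is strictly proper, with common denominator $(s+1)^3(s-1)(s-2)$. A minimal realization can be computed in polynomial time from its Hankel matrix. The entries of this realization are ratios of minors, so its length is at most a polynomial in $d$ times the largest bit length of a coupling.

For a positive vector $x\in\mathbb R^d$ and $O\in\mathcal O$, write $\pi_O=(\sum_{b\in O}1/x_b)^{-1}$. The minimum of $\sum_{b\in O}x_b\xi_b^2$ subject to $\sum_{b\in O}\xi_b=c$ is $c^2\pi_O$.

\begin{lemma}\label{lem_exact}
Let the inputs of \eqref{eq_plant} have variance $\sigma^2$, and let the outputs be noiseless. The plant is mean square stabilizable if and only if some positive $x\in\mathbb R^d$ satisfies
\begin{align}
\Big(\sum_{a\in S}\sqrt{x_a}\Big)^2&>\sigma^2\Big(18\sum_{a\in S}x_a+8\sum_{O\in\mathcal O}\alpha_{SO}^2\pi_O\Big),&&S\in\mathcal S,\label{eq_I}\\
x_b&>\sigma^2\Big(4x_b+32\pi_O+64\sum_{a\in\mathcal A}\beta_{ba}^2x_a\Big),&&b\in O\in\mathcal O.\label{eq_II}
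\end{align}
\end{lemma}
\begin{proof}
\textit{Step 1: Achievable closed loops.} By \eqref{eq_G}, a rational matrix $T$ is produced by a nominally stabilizing controller exactly when $TP^{-1}$ is strictly proper and $T$, $P(I+T)$, $TP^{-1}$, $PTP^{-1}$ are stable. In $\operatorname{Re}s\ge0$, the matrices $P$ and $P^{-1}$ have poles only at $1$ and $2$.

We claim that $P=W_j\Phi_j$, with $W_j$ and $W_j^{-1}$ analytic at $j$. This is clear for $j=1$. For $j=2$, observe that $\Phi_1(2)=I$ and that the $(\mathcal B,\mathcal A)$ block of $\Phi_1^{\pm1}$ vanishes. Thus $\Phi_1^{\pm1}=I+(s-2)X_\pm$, where $X_\pm$ is analytic at $2$ and $\Pi_2X_\pm\Omega_2=0$. Hence $\Phi_2X_\pm\Phi_2^{-1}$ has at most a simple pole at $2$. So $\Phi_2\Phi_1^{\pm1}\Phi_2^{-1}$ is analytic there, which proves the claim.

For stable $T$, we therefore need $\Phi_j(I+T)$, $T\Phi_j^{-1}$ and $\Phi_jT\Phi_j^{-1}$ to be analytic at $j$. The first two requirements say that $\Pi_jT(j)=-\Pi_j$ and $T(j)\Omega_j=0$. Given these, the third matrix has at most a simple pole, with residue
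\[
\Pi_jT'(j)\Omega_j-\Pi_j(I-\Pi_j-\Omega_j-E_j)=\Pi_jT'(j)\Omega_j+E_j .
\]
We arrive at two-sided interpolation conditions of the classical type \cite{BGR}:
\begin{equation}\label{eq_int}
U_j^\top T(j)=-U_j^\top,\qquad T(j)V_j=0,\qquad U_j^\top T'(j)V_j=\Gamma_j,\qquad j=1,2 .
\end{equation}
Every achievable $T$ lies in $\RH$ and satisfies \eqref{eq_int}. Since $P^{-1}=O(s^5)$ at infinity, every stable solution of \eqref{eq_int} that is $O(s^{-6})$ is achievable.

Such solutions are dense among all solutions $T\in\RH$. Indeed, choose $\chi=(\text{cubic})/(s+1)^9$ with $\chi(j)=1$ and $\chi'(j)=0$ for $j=1,2$. Then $\big(\chi+(1-\chi)(1+\delta s)^{-6}\big)T$ satisfies \eqref{eq_int}, is $O(s^{-6})$, and tends to $T$ in $\mathcal H_2$ as $\delta\downarrow0$. So the plant is mean square stabilizable if and only if some $T\in\RH$ satisfies \eqref{eq_int} and $\sigma^2\rho(\tilde T)<1$.

\textit{Step 2: Separation of the rows.} For a row vector $f\in\RH$, let $\|f\|_x^2=\sum_lx_l\|f_l\|_2^2$. The condition $\sigma^2\rho(\tilde T)<1$ says that, for some $x>0$, each row $T_i$ satisfies $\sigma\|T_i\|_x<\sqrt{x_i}$. Fix $x$. For a column $u$ of $U_j$, let $\omega_u$ be the minimum of $\|f\|_x^2$ subject to
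\[
f(1)V_1=0,\quad f(2)V_2=0,\quad f(j)=-u^\top,\quad f'(j)V_j=\text{the row of $\Gamma_j$ belonging to $u$}.
\]
The supports of the columns of $U_1$ and $U_2$ partition $\{1,\dots,d\}$. Hence a suitable $T$ exists if and only if
\begin{equation}\label{eq_rows}
\sigma\sqrt{\omega_u}<\sum_{i\in\operatorname{supp}u}\sqrt{x_i}\qquad\text{for every }u.
\end{equation}
Necessity is the triangle inequality for $f=u^\top T$. For sufficiency, divide a minimizer $f$ among the rows in $\operatorname{supp}u$ in proportion to $\sqrt{x_i}$.

\textit{Step 3: The minima.} We apply \eqref{eq_dec}, which also shows that the minima are attained.

Let $u=\mathbf 1_S$. For $a\in S$, the constraints say that $f_a=\frac{s-2}{s+2}g_a$ with $g_a(1)=3$, which costs $18x_a$. The other entries in $\mathcal A$ can be zero. For each $O$ and $b\in O$, they say that $f_b=\frac{s-1}{s+1}g_b$ with $\sum_{b\in O}g_b(1)=2\alpha_{SO}$. This costs $8\alpha_{SO}^2\pi_O$.

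Let $u=e_b$ with $b\in O$. Then $f=-\frac4{s+2}e_b^\top+\frac{s-2}{s+2}g$ and $\|f\|_x^2=4x_b+\|g\|_x^2$. For $a\in\mathcal A$ we need $g_a(2)=4\beta_{ba}$, which costs $64\beta_{ba}^2x_a$. The constraint $f(1)\mathbf 1_O=0$ reads $\sum_{b'\in O}g_{b'}(1)=-4$, which costs $32\pi_O$. The remaining entries can be zero.

Thus \eqref{eq_rows} is exactly \eqref{eq_I}--\eqref{eq_II}.
\end{proof}

\section{Mean Square Controller Synthesis}
We now use these two reductions to determine how hard the synthesis problem is.

\subsection{Exact synthesis}
\begin{theorem}\label{thm_ER}
Given a stabilizable and detectable rational plant $(A_p,B_p,C_p)$ and rational variances $\sigma_\ell^2\ge0$, it is $\ER$-complete to decide whether some strictly proper LTI controller of finite order makes the loop MSES. The problem remains $\ER$-hard for square plants with poles in $\{-1,1,2\}$, noiseless outputs and equal input variances.
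\end{theorem}
\begin{proof}
\textit{Membership:} Controllers of order $n$ suffice, as is standard in LMI synthesis \cite{Scherer,PDV}. We recall why. Suppose that Lemma \ref{lem_sg}(b) holds. After adding decoupled stable states, the controller has order at least $n$. Change its coordinates so that its diagonal block of $Q$ is the identity. The off-diagonal block of $Q$ has rank at most $n$. So a further orthogonal change gives $Q=\diag(Q_1,I)$, with $Q_1$ of size $2n$.

Now keep only the first $n$ controller states. The new Lyapunov inequality is a principal block of the old one, and $C_\ell QC_\ell^\top$ does not increase. Stabilizability is therefore equivalent to solvability of (b) in $A_k,B_k,C_k,Q,x$ with order $n$. Writing each definite matrix as $\pm WW^\top$ with $W$ invertible turns this into a polynomial system of polynomial size.

\textit{Hardness:} Let $F(y_1,\dots,y_\nu)$ be as in Lemma \ref{lem_quartic}. We express positivity of $F$ through parallel sums, and then write the result in the form \eqref{eq_I}--\eqref{eq_II}.

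\textit{Step 1: A normal form.} Put $\ell_0=\sum_iy_i$, $\ell_i=y_i$ for $i\ge1$, and $h=\sum_{i=0}^\nu\ell_i^2$. Every monomial $y_iy_j$, $i\le j$, has coefficient $2$ in $h$. Call a quadratic form $r$ \emph{small} if its coefficients lie in $[-2,2]$. In that case $h+r$ and $h-r$ have nonnegative coefficients.

The identity $h^2=\sum_{i,j}(\ell_i\ell_j)^2$ writes $h^2$ as a sum of squares of small forms, and every $(y_iy_j)^2$ occurs in it. Consequently
\[
2h^2\pm2y_iy_jy_ky_l=(y_iy_j\pm y_ky_l)^2+\big(h^2-(y_iy_j)^2\big)+\big(h^2-(y_ky_l)^2\big)
\]
is also an explicit sum of squares of small forms. Let $c_F$ be the sum of the absolute values of the coefficients of $F$. Then $F+c_Fh^2$ is an explicit positive rational combination of such squares.

Multiply this combination by a rational $\delta>0$ such that the weights sum to less than $1/4$ and $\delta c_F<3/4$. Append the form $h$ with weight $3/4-\delta c_F$. Append the zero form with the weight that brings the total to one. We obtain, in polynomial time, small forms $r_k$ and rational weights $w_k>0$ with $\sum_kw_k=1$ and $\sum_kw_kr_k^2=\frac34h^2+\delta F$. Equivalently,
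\begin{equation}\label{eq_nf}
\sum_kw_k(h+r_k)(h-r_k)=\tfrac14h^2-\delta F .
\end{equation}

\textit{Step 2: A system of parallel sums.} Set $\sigma=\frac1{10}\min_kw_k$ and $\psi(y)=(\sum_iy_i)^2-18\sigma^2\sum_iy_i^2$. The form $\psi-h/4$ has nonnegative coefficients. For a quadratic form $r$, let $r[g]$ be the linear form obtained by replacing each $y_iy_j$, $i\le j$, by a variable $g_{ij}$. Consider the following inequalities in positive unknowns $y_i$, $g_{ij}$, $t_k$, where $\tau=\sum_kw_kt_k$:
\begin{align}
g_{ij}&>(g_{ij}+y_i^2):(g_{ij}+y_j^2),\label{eq_s1}\\
t_k&>\big(\tau+(h+r_k)[g]\big):\big(\tau+(h-r_k)[g]\big),\label{eq_s2}\\
\psi(y)&>(\psi-h/4)[g]+\tau/2 .\label{eq_s3}
\end{align}
We claim that they are solvable if and only if $F(y)>0$ for some $y>0$.

Clearing the denominator shows that \eqref{eq_s1} means $g_{ij}>y_iy_j$. This is the ladder network description of the geometric mean \cite{AMT}. Next, put $D(g)=\sum_kw_k\,(h+r_k)[g]\,(h-r_k)[g]$. The $w$-weighted average of the right sides of \eqref{eq_s2} equals
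\[
\tau-\frac{\tau^2-D(g)}{2(\tau+h[g])}.
\]
So \eqref{eq_s2} has a solution with a prescribed average $\tau>0$ exactly when $\tau^2>D(g)$.

Suppose that the system holds. The forms $h\pm r_k$ have nonnegative coefficients, so \eqref{eq_nf} gives $\tau^2>D(g)\ge\frac14h(y)^2-\delta F(y)$. In the same way, \eqref{eq_s3} gives $\tau<h(y)/2$. Hence $F(y)>0$. Conversely, if $F(y)>0$, choose $\tau>0$ with $\frac14h(y)^2-\delta F(y)<\tau^2<\frac14h(y)^2$, and take each $g_{ij}$ slightly larger than $y_iy_j$. This proves the claim.

\textit{Step 3: Realization by a plant.} Take a block $S_0\in\mathcal S$ with $\nu$ elements, and write its unknowns as $x_i=y_i^2$. For each unknown $g_{ij}$ or $t_k$, take a two-element block $O\in\mathcal O$, and let $\pi_O$ represent that unknown. Inequalities \eqref{eq_I}--\eqref{eq_II} for these blocks read
\begin{equation}\label{eq_main}
\psi(y)>\Lambda_0,\qquad x_b>\eta\,\pi_O+\Lambda_b\quad(b\in O),\qquad\eta=\frac{32\sigma^2}{1-4\sigma^2}\le\min_kw_k ,
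\end{equation}
where $\Lambda_0$ and $\Lambda_b$ collect the coupling terms. We show that these terms can be made arbitrary linear forms, with nonnegative rational coefficients, in the quantities $y_i^2$ and $\pi_O$.

Since $36\sigma^2<1$, the inequalities for singleton blocks $\{a\}\in\mathcal S$ and $\{b\}\in\mathcal O$ are
\[
x_a>\frac{8\sigma^2}{1-18\sigma^2}\sum_O\alpha_{\{a\}O}^2\pi_O,\qquad\pi_{\{b\}}=x_b>\frac{64\sigma^2}{1-36\sigma^2}\sum_a\beta_{ba}^2x_a .
\]
Couplings run between $\mathcal A$ and $\mathcal B$. So any source $v\in\{y_i^2,\pi_O\}$ can be joined to any inequality in \eqref{eq_main} by a chain of one or two new singletons. Give the last coupling of the chain a rational value $\xi$, and the others the value $1$. The new unknowns occur nowhere else, and all inequalities are strict. Eliminating them is therefore equivalent to adding $c\,\xi^2v$ to the right side of the target, where $c>0$ is a known rational number independent of $\xi$.

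A positive rational $a/b=ab/b^2$ is a sum of $O(\log(2ab))$ rational squares, which can be read off from the binary expansion of $ab$. Polynomially many parallel chains thus produce any desired coefficient.

For $O=\{b,b'\}$, the unknowns $x_b$ and $x_{b'}$ enter the right sides only through $\pi_O$. For $z,z'>0$, the conditions $x_b>z$, $x_{b'}>z'$ and $x_b:x_{b'}=\pi_O$ can be met exactly when $\pi_O>z:z'$. In \eqref{eq_s1} and \eqref{eq_s2}, both arguments are nonnegative linear forms, and the unknown on the left appears in each with coefficient at least $\eta$. Hence the couplings can be chosen, in polynomial time, so that \eqref{eq_I}--\eqref{eq_II} is solvable exactly when \eqref{eq_s1}--\eqref{eq_s3} is. Lemmas \ref{lem_quartic} and \ref{lem_exact} finish the proof.
\end{proof}

In particular, the problem is not in NP unless $\mathrm{NP}=\ER$.

\subsection{Approximate synthesis}
Theorem \ref{thm_ER} leaves open the possibility of efficient suboptimal design, which we now address. When $M$ has full row or column rank, $\kappa(M)$ is the value of a quasiconvex LMI problem \cite{BraatzMorari,Qu}. The next lemma shows what happens when there are both redundant sensors and redundant actuators.

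\begin{lemma}\label{lem_sat}
From a 3SAT formula and an integer $R\ge1$, one can compute in polynomial time integer matrices $C_p$ and $B_p$, with entries of modulus at most $2R$ and sizes independent of $R$, such that $M=C_pB_p$ has rank equal to their inner dimension $n$ and the following hold.
\begin{enumerate}
\item[(a)] If the formula is satisfiable, then $M$ has an $n\times n$ submatrix that is unit triangular after reordering. Moreover, $\kappa(M)=1$.
\item[(b)] Otherwise, for every $Z$ with $MZM=M$, there are rows $o_1,\dots,o_4$ and columns $a_1,\dots,a_4$, $a_5=a_1$, of $M$ with
\begin{equation}\label{eq_cycle}
\prod_{k=1}^4|M_{o_ka_k}Z_{a_{k+1}o_k}|\ge R^4/24 .
\end{equation}
Moreover, $\kappa(M)\ge R/3$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $M_0$ be block diagonal, with the following blocks. Each variable has a block $[1\ \ 1]$, whose columns stand for its two literals. Each clause has a block $[1\ \ 1\ \ 1]^\top$, whose rows stand for the three occurrences of literals in it. A \emph{link} is a pair $(a,o)$ of a column and a row of $M_0$, of one of two kinds:
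\begin{itemize}
\item $a$ is a literal, and $o$ is an occurrence of its negation;
\item $a$ is the column of any clause, and $o$ is the row of any variable.
\end{itemize}
Give each link $(a,o)$ three new indices. In these three rows, the matrix $H_I$ has the entries $(1,1,1)^\top$ in column $a$. In these three columns, the matrix $H_O$ has the entries $(1,1,-2)$ in row $o$. All other entries vanish, so $H_OH_I=0$. Let $M_0=C_0B_0$ be the factorization into $0/1$ matrices with one inner index per block, and put
\[
M=\begin{bmatrix}M_0&RH_O\\RH_I&I\end{bmatrix}=\begin{bmatrix}C_0&RH_O\\0&I\end{bmatrix}\begin{bmatrix}B_0&0\\RH_I&I\end{bmatrix}=:C_pB_p .
\]
Here $C_p$ has full column rank and $B_p$ has full row rank.

(a) Fix a satisfying assignment. Delete the columns of false literals. In each clause, keep only one row, belonging to a true literal. The remaining matrix is $n\times n$ with unit diagonal. Any cycle in the digraph of its off-diagonal entries must pass from a variable to a clause, through a link whose column and row were both kept. Then a literal and its negation would both be true. So the digraph is acyclic, and the submatrix is triangular after reordering.

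A diagonal similarity brings this submatrix arbitrarily close to $I_n$. The deleted rows and columns can then be scaled arbitrarily close to zero. Hence $\kappa(M)=1$.

(b) We have
\[
\begin{bmatrix}I&-RH_O\end{bmatrix}M=\begin{bmatrix}M_0&0\end{bmatrix},\qquad M\begin{bmatrix}I\\-RH_I\end{bmatrix}=\begin{bmatrix}M_0\\0\end{bmatrix}.
\]
So the leading block $Z_0$ of $Z$ satisfies $M_0Z_0M_0=M_0$. Therefore the entries of $Z_0$ in each variable block and each clause block sum to one.

For each variable, choose an entry of modulus at least $1/2$ in its block, and declare the corresponding literal true. Some clause is then false. Choose an entry of modulus at least $1/3$ in its block. This entry belongs to an occurrence $o$ of the negation of a true literal $a$. Thus $(a,o)$ is a link. A second link leads from the column of this clause to the row of the variable of $a$.

For either link, let $f$ equal $(1,-1,0)^\top$ on its indices and zero on those of all other links. Then $f^\top H_I=0$ and $H_Of=0$. So $M$ maps $(0,f)$ to $(0,f)$, whether it acts on the left or on the right. The trailing block $Z_1$ of $Z$ therefore satisfies $f^\top Z_1f=2$. One of the four entries in this sum has modulus at least $1/2$.

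The four chosen entries of $Z$ are joined into a cycle by four entries of $M$ that equal $R$. This gives \eqref{eq_cycle}.

Finally, for $\bar M=D_1MD_2$, take $Z=D_2\bar M^+D_1$, where $\bar M^+$ is the pseudoinverse. The scalings cancel in \eqref{eq_cycle}, so $(\|\bar M\|\,\|\bar M^+\|)^4\ge R^4/24\ge(R/3)^4$.
\end{proof}

\begin{theorem}\label{thm_approx}
For every fixed $\varepsilon>0$, it is NP-hard to approximate each of the following within a factor $2^{L^{1-\varepsilon}}$:
\begin{enumerate}
\item[(a)] $\sigma_*^2$, for plants $M/(s-1)$ given by minimal integer realizations with $A_p=I$;
\item[(b)] $\sigma_{*I}^2$, for square plants with poles in $\{-1,1,2\}$.
\end{enumerate}
For the plants in (a), deciding mean square stabilizability when all channels have variance $1/13$ is strongly NP-hard.
\end{theorem}
\begin{proof}
(a) Apply Theorem \ref{thm_law} to the matrix of Lemma \ref{lem_sat}. A satisfiable formula gives $\sigma_*^2\ge1/12$. An unsatisfiable one gives $\sigma_*^2\le m(3/R)^{2/3}$. The choice $R=3(13m)^2$ proves strong NP-hardness.

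(b) In Section \ref{sec_family}, let $\mathcal A$ be the set of literals, partitioned into complementary pairs. Let $\mathcal B$ be the set of occurrences, partitioned into clauses. Write $a(b)$ for the negation of the literal that occurs at $b$. Put $\alpha_{SO}=R$ for all $S$ and $O$. Put $\beta_{b\,a(b)}=R$, and let all other $\beta_{ba}$ vanish.

Suppose that the formula is satisfiable, and let $\sigma^2=1/40$. Put $x_a=1$ for true literals, $x_a=\delta$ for false ones, and $x_b=17R^2x_{a(b)}$. Since $\pi_O\le x_b$, inequality \eqref{eq_II} holds. Every clause contains a true literal, so $\pi_O\le17R^2\delta$. Hence \eqref{eq_I} holds for small $\delta$, and $\sigma_{*I}^2\ge1/40$.

Suppose that the formula is unsatisfiable and that \eqref{eq_I}--\eqref{eq_II} hold. In each pair, declare true a literal with the larger $x_a$. Take a false clause $O$, and $b\in O$ with the least $x_b$. Then $a=a(b)$ is true and $\pi_O\ge x_b/3$. So $4x_a>\frac83\sigma^2R^2x_b$ and $x_b>64\sigma^2R^2x_a$. Multiplying these gives $\sigma^2R^2<1$. Hence $\sigma_{*I}^2\le R^{-2}$.

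In both constructions, a formula of size $N$ gives $m\le N^c$ and $L\le N^c\log_2R$ for $R\ge2$, with an absolute constant $c$. Take $R=2^{N^k}$, where $(k+c)(1-\varepsilon)<k$. For large $N$, the ratio between the two cases is at least $R^{1/2}$, which exceeds $2^{2L^{1-\varepsilon}}$. An approximation would therefore decide satisfiability.
\end{proof}

\begin{remark}
For a given rational controller, $\tilde G$ can be computed in polynomial time from Lyapunov equations. So, unless $\mathrm P=\mathrm{NP}$, no polynomial-time method always returns a controller that tolerates a fraction $2^{-L^{1-\varepsilon}}$ of the critical variance. This applies to every polynomial-time implementation of D-K iteration or of an LMI relaxation.
\end{remark}

The same matrices apply to discrete-time problems. For a discrete-time plant and a proper nominally stabilizing LTI controller, define $G$ by \eqref{eq_G}, and let
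\[
J_{MS}=\rho(\tilde G)^{1/2},\qquad J_\infty=\inf_\theta\|\theta^{-1}G\theta\|_\infty,\qquad J_1=\rho\big([\|G_{ij}\|_{\ell_1}]\big),
\]
where $\theta$ is constant, positive and diagonal. These are the robustness indices for stochastic uncertainty \cite{Elia}, and for diagonal time-varying uncertainty bounded on $\ell_2$ \cite{Shamma} and on $\ell_\infty$ \cite{KP}.

\begin{corollary}\label{cor_dt}
For discrete-time plants $M/(z-2)$, each of $\inf_KJ_{MS}$, $\inf_KJ_\infty$ and $\inf_KJ_1$ is NP-hard to approximate within $2^{L^{1-\varepsilon}}$, for every fixed $\varepsilon>0$.
\end{corollary}
\begin{proof}
We have $J_{MS}\le J_\infty$, because in discrete time the $\mathcal H_2$ norm of a row is at most the $\mathcal H_\infty$ norm of the matrix. We have $J_\infty\le J_1$, because $\inf_\theta\|\theta^{-1}W\theta\|=\rho(W)$ for nonnegative $W$. Take $M$ from Lemma \ref{lem_sat}.

In case (a), close the $n$ diagonal loops of the triangular submatrix with the controller $-4/(z+2)$. This is nominally stabilizing. The unused channels give zero rows or zero columns of $G$. The rest of $G$ is block triangular, with diagonal blocks
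\[
\frac1{z^2}\begin{bmatrix}-4&z+2\\-4(z-2)&-4\end{bmatrix}.
\]
So $J_1=4+\sqrt{3\cdot12}=10$.

In case (b), take any nominally stabilizing controller. The coefficient of $z^{-1}$ in $P(I+T)$ is $M$. As in \eqref{eq_ginv}, $Z=-Y'(2)$ satisfies $MZM=M$. Also $|Z_{ao}|\le\|Y_{ao}\|_2$, by the Cauchy--Schwarz inequality. Thus \eqref{eq_cycle} gives a cycle of length eight in $\tilde G$ with product at least $(R/3)^8$. Hence $J_{MS}^2\ge R/3$. Choose $R$ as in Theorem \ref{thm_approx}.
\end{proof}

\section{Example}
In this section, we illustrate Theorem \ref{thm_law} and show that time invariance is essential to it. For $0<\epsilon\le1/10$, consider
\[
P(s)=\frac{M}{s-1},\qquad M=\frac12\begin{bmatrix}1+\epsilon&1-\epsilon\\1-\epsilon&1+\epsilon\end{bmatrix}.
\]
The eigenvalues of $M$ are $\mu_1=1$ and $\mu_2=\epsilon$, with eigenvectors $v_{1,2}=(1,\pm1)^\top/\sqrt2$. An invertible $2\times2$ matrix $W$ with condition number $\chi$ satisfies
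\[
\chi+\frac1\chi=\frac{\sum_{i,j}W_{ij}^2}{|\det W|}\ge\frac{2(|W_{11}W_{22}|+|W_{12}W_{21}|)}{|\det W|}.
\]
The right side is invariant under diagonal scaling, and $M$ attains equality. So $\kappa(M)=1/\epsilon$ and
\[
\epsilon^{2/3}/12\le\sigma_*^2\le4\epsilon^{2/3}.
\]
The poles do not depend on $\epsilon$, and there are no finite zeros. By Remark \ref{rem_oneside}, either side alone tolerates any variance below $1/4$.

We now build a periodic sampled-data linear controller. Within each period, multiply all signals by $e^{-t}$, which removes the drift. A \emph{step of type $l$} lasts $40\sigma^2$. In its first half, set $u_k=0$ and let $\hat y$ be the time average of $v_l^\top y_k$. In its second half, apply $u_k=-v_l\hat y/(20\sigma^2\mu_l)$.

Write $\zeta_j=E(v_j^\top y_p)^2$ and $\zeta=\zeta_1+\zeta_2$. By the It\^o isometry, the measurement error has variance $\zeta/40$, so $E\hat y^2\le2\zeta$. The input noise adds $(\mu_j/\mu_l)^2E\hat y^2/40$ to $\zeta_j$. After the step, therefore,
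\[
\zeta_l^+\le\frac{3\zeta}{40},\qquad\zeta_j^+\le\zeta_j+\frac{\mu_j^2}{\mu_l^2}\,\frac{\zeta}{20}\quad(j\ne l).
\]
Let a period consist of one step of type 2 followed by $N=\lceil2\log_{10}(1/\epsilon)\rceil$ steps of type 1. Starting from $\zeta=1$, the first step leaves $\zeta_2\le3/40$ and $\zeta\le\epsilon^{-2}/10$. By induction, after $k\le N$ further steps,
\[
\zeta_2\le\frac3{40}+\frac1{20}\Big(\frac19+\frac{N\epsilon^2}3\Big)\le\frac14,\qquad\zeta\le10^{-k-1}\epsilon^{-2}+\frac13 .
\]
So $\zeta<1/2$ at the end of the period. Restoring the drift multiplies this by $e^{80\sigma^2(N+1)}$. The second moment therefore decays exponentially whenever $\sigma^2\le1/(120(N+1))$. This controller tolerates a variance of order $1/\log(1/\epsilon)$, against order $\epsilon^{2/3}$ for the best LTI controller.

\section{Conclusion}
Mean square stabilization over multiplicative white noise channels by strictly proper LTI output feedback of free order is $\ER$-complete. The critical variance is NP-hard to approximate within $2^{L^{1-\varepsilon}}$. Hardness of approximation appears with input noise alone when the plant has unstable zeros, and with noise on both sides when it has no finite zeros at all. For the plants $M/(s-p)$, the second effect comes from a limitation governed by the $2/3$ power of the scaled condition number. The hardness results use a growing number of channels and make no claim about time-varying or nonlinear controllers. The example shows that such controllers can behave very differently.

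\end{document}
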